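# Fully Parallel Hyperparameter Search: The Price of an Unknown Unimodal Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reshaping the search distribution improves one-shot optimization, but the right reshaping depends on the prior $P_0$ of the optimum. We determine what it costs not to know $P_0$. Success means coming within a given Euclidean distance of the optimum, and the uninformed method may exceed this distance by a factor $1+\varepsilon$.

First, let $P_0$ be invariant under permutations and sign changes of the variables, and unimodal in each variable. In every dimension, $n\exp(C_\varepsilon\sqrt{\ln n})$ independent draws from one explicit distribution match every $n$-point design built for $P_0$, up to a vanishing loss in success probability. In the worst case over dimensions and priors, the order $\sqrt{\ln n}$ is optimal.

Second, assume no prior, and compete with the best symmetric unimodal coordinatewise reshaping chosen in hindsight. With $\varepsilon$ tending slowly to $0$, the optimal worst-case budget is $n\exp((2+o(1))\sqrt{\ln n})$.

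Against both benchmarks, recentered Cauchy sampling needs only a budget $n^{C_\varepsilon}$, whereas recentered Gaussian sampling can need a budget exponential in $n$.

**Table 1.** Budget for matching an informed method of budget $n$, with the tolerance relaxed by $1+\varepsilon$ (by $1+o(1)$ in the last row). Upper bounds hold in all dimensions; lower bounds are worst-case. Section 2 defines the benchmarks.

| Search distribution | Benchmark | Sufficient | Necessary |
|---|---|---|---|
| Recentered Gaussian | either | | $2^{\Omega(n)}$, at any scale (Property 1) |
| Recentered Cauchy | either | $n^{C_\varepsilon}$ (Theorem 3) | $\Omega(n^2)$, at any scale (Property 1) |
| Partition sampler | best design for $P_0$ | $ne^{C_\varepsilon\sqrt{\ln n}}$ (Theorem 1) | $ne^{c\sqrt{\ln n}}$, for any method |
| Envelope sampler | best reshaping in hindsight | $ne^{(2+o(1))\sqrt{\ln n}}$ (Theorem 2) | $ne^{(2-o(1))\sqrt{\ln n}}$, for any method |

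## 1 Introduction

A one-shot method chooses $n$ points of $\mathbb R^d$, evaluates them in parallel, and keeps the best. Cauwet et al. [1] argued that the distribution of these points matters more than their regularity. For a known prior they proposed *recentering*, which contracts the distribution towards the default value. For an unknown prior their experiments favored Cauchy tails, often together with recentering. They gave no theorem for this case, and their recommendation for a completely unknown prior ends with a question mark. This is the case of practical concern, since an expert who supplies ranges for many hyperparameters gets a few of them wrong, by unknown amounts.

**Contributions.** Section 3 determines the budget needed to make up for not knowing the prior. The criterion is the Euclidean distance to the optimum, with a small relative slack. For exchangeable, symmetric, unimodal priors, the worst-case overhead against arbitrary designs is $\exp(\Theta(\sqrt{\ln n}))$. Against the best symmetric unimodal coordinatewise reshaping for each individual optimum, the constant in the exponent is $2$. Neither upper bound depends on the dimension.

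Section 4 explains, in the same setting, why Cauchy tails and recentering work together. It also treats the improvement over the middle point, which is the relevant criterion when the budget is too small to reduce the distance by a constant factor.

**Known prior vs unknown prior.** For a standard Gaussian prior and subexponential budgets, Meunier et al. [2] showed that the right recentering scale has order $\sqrt{\ln n/d}$. Pronzato and Zhigljavsky [3] study random designs for known spherically symmetric priors. Cauchy mutations are classical in evolutionary computation [4], where Hansen et al. [5] traced their benefit to long axis-parallel steps.

The closest theory is universal coding, in which $\ln n$ plays the role of a code length. For lossless coding of monotone integer sources, Foster, Stine and Wyner [6] obtained first-order optimal expected length, the analogue of a budget $n^{1+o(1)}$. Redundancy bounds in terms of block length and alphabet size are given in [7, 8]. Universal lossy coding and guessing [9, 10] are analyzed as the block length, here the dimension, tends to infinity. Our bounds concern unbounded real variables and depend on the budget instead of the dimension.

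We borrow three ideas from that literature: normalized maximum likelihood [11], counting types by integer partitions [12], and the Kraft-type inequality behind pointwise converses [9].

## 2 Priors, benchmarks and samplers

**Performance measure.** The default value is $0$ and the optimum is $x^*\in\mathbb R^d$. A design $Y$ succeeds at tolerance $r$ if $\operatorname{dist}(x^*,Y)\le r$. We write $B(x,r)$ for the closed Euclidean ball. Units are chosen so that the informed method has tolerance $1$; Corollary 1 treats an unknown tolerance.

Throughout, $n\ge3$, $0<\varepsilon\le1$, $\ln_+=\max(\ln,0)$, and
$$L=\ln n,\qquad K=\lceil 16L/\varepsilon^2\rceil,\qquad \tau=2/\sqrt K .$$
The constants $c,C$, and those in $O(\cdot)$, are absolute. The constants $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$. All may change from line to line.

**Priors.** A law is *invariant* if permutations and sign changes of the coordinates preserve it. A prior is *admissible* if it is invariant and has a density that is nonincreasing in each $|x_j|$. Examples are centered Gaussian, Laplace and Cauchy priors with i.i.d. coordinates, uniform laws on centered boxes with randomly permuted sides, and all their mixtures. Our first benchmark is the best $n$-point design for an admissible prior.

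**Reshaping in hindsight.** A *shape* is an even probability density $q$ on $\mathbb R$ that is nonincreasing on $(0,\infty)$. A point $x$ is *$n$-reachable* if some shape, which may depend on $x$, satisfies
$$q^{\otimes d}(B(x,1))\ge 1/n .$$
Our second benchmark asks us to find every $n$-reachable point. It accounts for randomized space-filling too. Suppose that each of $n$ points has law $q^{\otimes d}$, as in reshaped Latin hypercube sampling. If they find $x$ with probability at least $1/2$, then $x$ is $2n$-reachable.

**Partition sampler.** One point is generated as follows.

1. Choose uniformly an integer partition $(i_1,\dots,i_s)$, possibly empty, with $s\le\min(K,d)$ and $\sum i_j\le 2K/\varepsilon^2$.
2. For each part $i$, draw a magnitude $\tau e^U$ with $U$ uniform on $I_i=[(i-1)\varepsilon^2-2\varepsilon,\ i\varepsilon^2-\varepsilon]$. Put these magnitudes on $s$ distinct random coordinates, with random signs. Set the other coordinates to $0$.
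3. Divide each coordinate by an independent factor $a_j$, with $\ln a_j$ uniform on $[-2\varepsilon,-\varepsilon]$.

Let $Q_0$ be the law after step 2, and $Q$ the final law.

**Envelope sampler.** Take $\varepsilon=L^{-1/5}$. For $u\in(0,\infty)^k$, let $g_k(u)=\sup_f\prod_j f(u_j)$, where $f$ ranges over nonincreasing probability densities on $(0,\infty)$. Put
$$E_k=\Big\{u:\ \min_j u_j\ge\tfrac12\varepsilon K^{-3/2},\ \ \sum_j\ln_+u_j\le L+\sqrt K\Big\}.$$
Choose $k$ uniformly in $\{0,\dots,\min(K,d)\}$ and draw $u$ with density proportional to $g_k\mathbf 1_{E_k}$. Put the magnitudes $\tau+u_j$ on $k$ distinct random coordinates with random signs, and $0$ elsewhere. Call this law $Q^*$.

## 3 Theory: how much does an unknown prior cost?

All proofs are in the supplementary material, which follows the references.

### 3.1 Against the best design for the prior

Let $y^\tau$ be $y$ with its entries of magnitude below $\tau$ set to $0$. Let $W$ be the set of vectors $w$ with at most $K$ nonzero entries, all of magnitude at least $\tau$, such that $\sum_j\ln_+(|w_j|/\tau)\le K$. Call a pair $(x,y)$ *good* if
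$$y^\tau\in W\quad\text{and}\quad\|x-y^\tau\|\le1+2\varepsilon .$$
The first lemma removes the dimension from the problem.

**Lemma 1 (Few variables need to move).**

*(a) If $P_0$ is admissible, then for every $y$,*
$$P_0\{x:\|x-y\|\le1,\ (x,y)\text{ not good}\}\le n^{-2}.$$

*(b) If $q$ is a shape and $q^{\otimes d}(B(x,1))\ge1/n$, then*
$$q^{\otimes d}\{y:\|x-y\|\le1,\ (x,y)\text{ good}\}\ge1/(2n).$$

**Theorem 1.**

*(a) Let $\varepsilon\le1/100$ and $d\ge1$. Let $P_0$ be admissible and let $Y$ be any $n$-point design. Outside a set of $P_0$-measure at most $2e^{-\sqrt L}$, every $x$ with $\operatorname{dist}(x,Y)\le1$ satisfies*
$$Q(B(x,1+C\varepsilon))\ge n^{-1}\exp(-C\varepsilon^{-2}\sqrt L).$$
*Consequently, a sample $Z$ of $N\ge n\exp(C\varepsilon^{-2}\sqrt{\ln n})$ independent draws from $Q$ satisfies*
$$\mathbb P\big(\operatorname{dist}(x^*,Z)\le1+C\varepsilon\big)\ \ge\ \mathbb P\big(\operatorname{dist}(x^*,Y)\le1\big)-3e^{-\sqrt{\ln n}} .$$

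*(b) There are $c>0$ and dimensions $d_n=\Theta(\sqrt{\ln n})$ with the following property as $n\to\infty$. For every randomized design $Z$ of at most $ne^{c\sqrt{\ln n}}$ points in $\mathbb R^{d_n}$, there is an admissible prior under which $Z$ succeeds at tolerance $2$ with probability $o(1)$, although some $n$-point design succeeds at tolerance $1$ with probability $1$.*

The design $Y$ may depend on $P_0$ in any way. Part (a) therefore covers the combined benefit of optimal reshaping and optimal space-filling.

Neither unimodality nor exchangeability can simply be dropped. A prior on $\mathbb R$ concentrated near $\pm M$ needs two points, and no fixed budget handles all $M$. A prior with one designated wide coordinate needs $O(1)$ points, while a method that does not know the coordinate needs $\Omega(d)$.

The sampler's remaining inputs can be removed. Suppose that only an unknown set $S$ of critical variables matters, so that distances are measured in $\mathbb R^S$.

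**Corollary 1.** *For each $\varepsilon\le1/100$ there is a single mixture of i.i.d. laws on $\mathbb R^{\mathbb N}$ with the following property. Take any finite nonempty $S$, any $r>0$, any $n\ge3$ and any admissible prior on $\mathbb R^S$. The last inequality of Theorem 1(a) holds, at tolerances $r$ and $(1+C\varepsilon)r$, whenever*
$$N\ge(1+\ln^2r)(1+\ln^2|S|)\,n\exp(C_\varepsilon\sqrt{\ln n}).$$

### 3.2 Against the best reshaping in hindsight

For $u\in(0,\infty)^k$, consider the least concave majorant, on $[0,\max_j u_j]$, of the empirical distribution function of $u$. Say it has $J$ linear pieces, called faces. Let face $i$ contain $m_i$ sample points, counting its right endpoint, and have horizontal length $m_is_i$. For almost every $u$ we have $s_1<\dots<s_J$.

By Grenander's theorem [13], the left derivative of the majorant attains the supremum defining $g_k$. Hence
$$g_k(u)=\prod_i(ks_i)^{-m_i}.\tag{1}$$
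Put $c_m=m^me^{-m}/m!$. The constant $2$ below comes from the normalization of the Borel distribution,
$$\sum_{m\ge1}c_m/m=1.\tag{2}$$

**Lemma 2 (Mass of the envelope).** *List the faces in uniformly random order. The image of $g_k(u)\,du$ on lists with $\sum m_i=k$ is*
$$\frac{k!\,e^k}{k^k}\cdot\frac1{J!}\prod_{i=1}^Jc_{m_i}\frac{ds_i}{s_i}.\tag{3}$$
*In particular, for $0<a<1$ and $A>0$,*
$$\int_{\min u_j\ge a,\ \sum\ln_+u_j\le A}g_k(u)\,du\ \le\ e\sqrt k\,\exp\!\big(2\sqrt A+2k^{1/3}\ln^{2/3}(k/a)\big).$$

**Theorem 2.** *As $n\to\infty$, the following hold.*

*(a) Uniformly over $d$ and over $n$-reachable points $x\in\mathbb R^d$,*
$$Q^*\big(B(x,1+3L^{-1/5})\big)\ge n^{-1}\exp\big(-(2+o(1))\sqrt{\ln n}\big).$$

*(b) For every nonnegative sequence $\varepsilon_n\to0$ there are dimensions $d_n$ such that, for every law $\nu$ on $\mathbb R^{d_n}$, some $n$-reachable $x$ satisfies*
$$\nu(B(x,1+\varepsilon_n))\le n^{-1}\exp\big(-(2-o(1))\sqrt{\ln n}\big).$$

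Part (b) also bounds designs with dependent points. Take $\nu$ to be the law of a uniformly chosen point of the design, and use a union bound.

## 4 Theory of reshaping: Cauchy & middle point

Let $\mathcal C_\lambda$ be the law of $d$ independent centered Cauchy variables of scale $\lambda$.

**Theorem 3.** *For any $d$, set*
$$\lambda=\frac{\varepsilon^2\min(K,d)}{16\,d\sqrt K}.$$
*Then every $n$-reachable $x$ satisfies*
$$\mathcal C_\lambda(B(x,1+3\varepsilon))\ge n^{-C_\varepsilon}.$$
*For every admissible $P_0$ and every $n$-point design $Y$, the same bound holds for all $x$ with $\operatorname{dist}(x,Y)\le1$, outside a set of $P_0$-measure at most $2/n$.*

The scale does not depend on the prior. For $d\ge K$ and tolerance $\sigma\sqrt d$, that is, a root mean square error $\sigma$ per variable, it has order $\varepsilon\sigma\sqrt{\ln n/d}$. This is the dependence on $n$ and $d$ found in [2] for a known Gaussian prior. The small scale keeps most variables near their default, and the tails move a few of them far away.

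One wrong range already separates Cauchy from Gaussian sampling.

**Property 1.** *Let $d\ge2$ and let $M\ge8$ be an integer. Draw $x^*$ uniformly from a centered box with half-width $M$ in one random coordinate and $1/(2\sqrt d)$ in the others. Then $2Md$ points suffice at tolerance $1$, and $x^*$ is always $7Md$-reachable. However, with probability $1/2$ both of the following hold:*

- *every rotation-invariant law gives $B(x^*,2)$ mass at most $2^{1-d}$;*
- *every $\mathcal C_\lambda$ gives $B(x^*,2)$ mass at most $26/M^2$.*

Taking $M=8$ gives the Gaussian lower bound of Table 1. Taking $d=2$ gives the Cauchy lower bound.

**Improving on the middle point.** For a Gaussian prior with $\ln n\ll d$, the middle point $0$ is already within a factor $1+o(1)$ of the best distance. The quantity of interest is then the gain
$$G_x(y)=\|x\|^2-\|x-y\|^2 .$$
We now choose units so that the target gain is $1$. For this criterion no unimodality is needed.

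**Theorem 4.** *For all $n$, $d$ and $\varepsilon\le1/100$ there is an explicit law $Q^\circ$ on $\mathbb R^d$ with the following property. For every $x$, if some invariant law $\nu$ satisfies $\nu(G_x\ge1)\ge1/n$, then*
$$Q^\circ(G_x\ge1-C\varepsilon)\ \ge\ \frac1{n\,\ln(2d)\,\exp\big(C_\varepsilon(\ln\ln n)^2\big)} .$$

The law $\nu$ may depend on $x$. In particular, it may be a Gaussian or Cauchy law with the best recentering constant in hindsight.

## 5 Conclusion

**Theoretical results.** For Euclidean distance with a fixed small slack, knowing an admissible prior is worth a factor $\exp(\Theta(\sqrt{\ln n}))$ in budget in the worst case. With slowly vanishing slack, knowing the best shape for the actual optimum is worth $\exp((2+o(1))\sqrt{\ln n})$. We have not determined the constant in Theorem 1, the best exponent in Theorem 3, or the price when no slack is allowed.

**Practical recommendations.** When the ranges are unreliable, these results support combining Cauchy tails with recentering, as proposed in [1]. To approach the optimal budget, they suggest drawing a new profile of scales for each candidate, with magnitudes spread on a logarithmic axis. Our constants are large and we report no experiments, so performance at small budgets remains to be tested.

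## References

[1] M.-L. Cauwet, C. Couprie, J. Dehos, P. Luc, J. Rapin, M. Riviere, F. Teytaud, O. Teytaud. Fully parallel hyperparameter search: reshaped space-filling. arXiv:1910.08406, 2019.

[2] L. Meunier, C. Doerr, J. Rapin, O. Teytaud. Variance reduction for better sampling in continuous domains. arXiv:2004.11687, 2020.

[3] L. Pronzato, A. Zhigljavsky. Non-asymptotic quantisation of spherically symmetric distributions. arXiv:2605.12568, 2026.

[4] X. Yao, Y. Liu, G. Lin. Evolutionary programming made faster. *IEEE Trans. Evol. Comput.*, 1999.

[5] N. Hansen, F. Gemperle, A. Auger, P. Koumoutsakos. When do heavy-tail distributions help? *PPSN*, 2006.

[6] D. Foster, R. Stine, A. Wyner. Universal codes for finite sequences of integers drawn from a monotone distribution. *IEEE Trans. Inf. Theory*, 2002.

[7] G. Shamir. Universal source coding for monotonic and fast decaying monotonic distributions. *IEEE Trans. Inf. Theory*, 2013.

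[8] J. Acharya, A. Jafarpour, A. Orlitsky, A. T. Suresh. Efficient compression of monotone and m-modal distributions. *ISIT*, 2014.

[9] I. Kontoyiannis. Pointwise redundancy in lossy data compression and universal lossy data compression. *IEEE Trans. Inf. Theory*, 2000.

[10] E. Arikan, N. Merhav. Guessing subject to distortion. *IEEE Trans. Inf. Theory*, 1998.

[11] Y. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 1987.

[12] A. Orlitsky, N. Santhanam, J. Zhang. Universal compression of memoryless sources over unknown alphabets. *IEEE Trans. Inf. Theory*, 2004.

[13] U. Grenander. On the theory of mortality measurement, II. *Skand. Aktuarietidskr.*, 1956.

[14] F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.*, 1956.

[15] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.

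## Supplementary material: proofs

Products and quotients of vectors are taken coordinatewise. We write $O_w$ for the law of a uniformly random signed permutation of $w$, and $V_k$ for the volume of the unit ball of $\mathbb R^k$.

### A. Proof of Lemma 1

**Random signs.** Fix $x,y$ and let $\sigma$ be a uniform sign vector. We claim that the following event has probability at most $n^{-2}$:

> $\|x-\sigma y\|\le1$, and either $y^\tau$ has more than $K$ nonzero entries or $\|x-\sigma y^\tau\|>1+2\varepsilon$.

Suppose that $y^\tau$ has $s>K$ nonzero entries. Each of them independently has $\sigma_jy_jx_j\le0$ with probability at least $1/2$. When $\|x-\sigma y\|\le1$, this happens for at most $\tau^{-2}=K/4<s/4$ of them. Hoeffding's inequality bounds the probability by $e^{-s/8}\le n^{-2}$.

Otherwise, let $R=\{j:|y_j|<\tau\}$. By Hoeffding's inequality, $\langle x_R,(\sigma y)_R\rangle\le\varepsilon\|x_R\|$ except with probability $e^{-\varepsilon^2/(2\tau^2)}\le n^{-2}$. Put $D=\|x-\sigma y^\tau\|$, so that $D\ge\|x_R\|$. If this inequality holds and $\|x-\sigma y\|\le1$, then
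$$D^2=\|x-\sigma y\|^2+2\langle x_R,(\sigma y)_R\rangle-\|y_R\|^2\le1+2\varepsilon D .$$
Thus $D\le1+2\varepsilon$, which proves the claim.

**Mass of a ball.** Every shape satisfies
$$q([z-t,z+t])\le t/|z|.\tag{4}$$
This is trivial for $t>|z|$. For $t\le|z|$, the average density on the interval is at most its average on $[0,|z|+t]$, which is at most $1/(2|z|)$. For $X\sim q$ it follows that
$$\mathbb E\,e^{-(X-z)^2/\tau^2}=\int_0^\infty e^{-v}\,\mathbb P(|X-z|\le\tau\sqrt v)\,dv\le\min(1,\tau/|z|).$$

Under an admissible law $P$, the conditional density of each coordinate given the others is a shape. Bound $\mathbf 1_{B(z,1)}(x)$ by $\exp((1-\|x-z\|^2)/\tau^2)$ and integrate one coordinate at a time:
$$P(B(z,1))\le\exp\Big(K/4-\sum_j\ln_+(|z_j|/\tau)\Big).\tag{5}$$

**Part (a).** If $\sum_j\ln_+(|y_j|/\tau)>K$, then (5) gives $P_0(B(y,1))\le n^{-2}$. Otherwise, apply the claim to the signs of $x\sim P_0$.

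**Part (b).** Apply the claim to the signs of $y\sim q^{\otimes d}$. With probability at least $1/n-1/n^2\ge1/(2n)$, we have $\|x-y\|\le1$, $\|x-y^\tau\|\le1+2\varepsilon$, and $y^\tau$ has at most $K$ nonzero entries.

By (5) with $P=q^{\otimes d}$, we have $\sum_j\ln_+(|x_j|/\tau)\le L+K/4$. Since $\ln_+$ is $1$-Lipschitz, Cauchy–Schwarz on the support of $y^\tau$ gives
$$\sum_j\ln_+(|y_j|/\tau)\le L+K/4+\sqrt K/\tau\le K.\qquad\square$$

### B. Proof of Theorem 1(a) and Corollary 1

An integer $m$ has at most $e^{\pi\sqrt{2m/3}}$ partitions. The number $\Lambda$ of partitions of size at most $2K/\varepsilon^2$ therefore satisfies
$$\Lambda\le\exp(C\varepsilon^{-2}\sqrt L).$$
We prove that, for a suitable radius $\rho=1+O(\varepsilon)$, every $w\in W$ and every $\theta>0$,
$$P_0\{x:\ \|x-w\|\le1+2\varepsilon,\ Q(B(x,\rho))<\theta\}\le(K+1)\Lambda\theta.\tag{6}$$

This suffices. Take $\theta=e^{-\sqrt L}/(n(K+1)\Lambda)$, and sum (6) and Lemma 1(a) over the points of $Y$. The exceptional set has mass at most $e^{-\sqrt L}+1/n\le2e^{-\sqrt L}$. For any other $x$ found by $Y$, at least $\sqrt L/\theta$ draws all miss $B(x,\rho)$ with probability at most $e^{-\sqrt L}$.

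**Step 1: splitting the coordinates.** By invariance, assume $w_1\ge\dots\ge w_s>0$ and $w_j=0$ for $j>s$. Let $\|x-w\|\le1+2\varepsilon$. Call $j\le s$ *close* if $|x_j-w_j|\le w_j/10$. Let $k(x)\in\{0,\dots,s\}$ be the largest $k$ such that at least half of the first $k$ coordinates are close.

For $k=k(x)$ and each $l\in(k,s]$, fewer than half of the coordinates in $(k,l]$ are close. Since $w_j^2$ is nonincreasing, summation by parts gives
$$\sum_{j>k}w_j^2\le2\sum_{k<j\le s,\ j\text{ not close}}w_j^2\le200\|x-w\|^2 .$$
Hence
$$\|w_{>k}\|\le15,\qquad\|x_{>k}\|\le17.\tag{7}$$
Fix $k$, and let $A$ be the part of the set in (6) where $k(x)=k$. It remains to prove $P_0(A)\le\Lambda\theta$. Assume $P_0(A)>0$.

**Step 2: a map towards $0$ that expands volume on $A$.** Let $\omega$ be piecewise linear through $(0,0)$, $(0.9,-1)$, $(1.1,1)$, $(2,0)$, and zero outside $[0,2]$. For $j\le k$ put
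$$\varphi_j(t)=t+\varepsilon w_j\,\omega(t/w_j).$$
This increasing bijection fixes $0$ and $w_j$, and satisfies
$$|\varphi_j(t)|\le(1+\varepsilon)|t|,\qquad|\varphi_j(t)-t|\le10\varepsilon|t-w_j|.$$
Its slope is $1+10\varepsilon$ on $(0.9w_j,1.1w_j)$ and at least $1-10\varepsilon/9$ elsewhere.

For $a\in[e^{-2\varepsilon},e^{-\varepsilon}]^d$, define
$$\Psi_a(x)_j=a_j\varphi_j(x_j)\quad(j\le k),\qquad\Psi_a(x)_j=x_j\quad(j>k).$$
This bijection increases no coordinate in absolute value, so it does not decrease the density of $P_0$. Almost everywhere on $A$, its Jacobian is at least
$$\Big(e^{-2\varepsilon}\sqrt{(1+10\varepsilon)(1-10\varepsilon/9)}\Big)^k\ge(1+\varepsilon)^k .$$
Thus, for $X\sim P_0(\cdot\mid A)$ and each fixed $a$,
$$\operatorname{Law}(\Psi_aX)\le\frac{P_0}{(1+\varepsilon)^kP_0(A)}.\tag{8}$$

**Step 3: a coupling with the sampler.** Draw $a$ as in step 3 of the sampler, independently of $X$. For $j\le s$ let
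$$i_j=\lfloor\varepsilon^{-2}\ln(w_j/\tau)\rfloor+1 .$$
These parts form an allowed partition, because $w\in W$. Define a random point $w'$ as follows:

- for $j\le k$, put $w'_j=a_jw_j$;
- for $k<j\le s$, draw $\ln(w'_j/\tau)$ independently and uniformly from $I_{i_j}$;
- for $j>s$, put $w'_j=0$.

For $j\le k$, the variable $\ln(w'_j/\tau)$ is uniform on a subinterval of $I_{i_j}$ of relative length $1/(1+\varepsilon)$. Therefore
$$\mathbb E\,O_{w'}\le(1+\varepsilon)^k\Lambda\,Q_0.\tag{9}$$
By (7) and the bounds on $\varphi_j$, there is a radius $\rho_1=1+O(\varepsilon)$, depending only on $\varepsilon$, such that for all $x\in A$,
$$\|\Psi_ax-w'\|\le\rho_1,\qquad\|\Psi_ax-ax\|\le C\varepsilon.\tag{10}$$

**Step 4: two opposite estimates.** Put
$$F(x)=Q_0(B(x,\rho_1)),\qquad H(y)=\int_{B(y,\rho_1)}\frac{dP_0(x)}{F(x)} .$$
The function $H$ is invariant under signed permutations, and $\int H\,dQ_0\le1$ by Tonelli's theorem. Condition on $(a,w')$ and use (8) and (10), then (9):
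$$\mathbb E\,\frac1{F(\Psi_aX)}\le\frac{\mathbb E\,H(w')}{(1+\varepsilon)^kP_0(A)}\le\frac{\Lambda}{P_0(A)} .$$

Now let $\rho=e^{2\varepsilon}(\rho_1+C\varepsilon)$. By (10), if $x\in A$ and $z\in B(\Psi_ax,\rho_1)$, then $z/a\in B(x,\rho)$. Since $Q$ is the law of $z/a$ for $z\sim Q_0$,
$$\mathbb E_a\,F(\Psi_ax)\le Q(B(x,\rho))<\theta\qquad(x\in A).$$
Cauchy–Schwarz gives
$$1\le\mathbb E[F(\Psi_aX)]\ \mathbb E[1/F(\Psi_aX)]\le\theta\Lambda/P_0(A).$$
Summing over $k$ proves (6). $\square$

**Proof of Corollary 1.** Fix a real number $D\ge1$. Choose uniformly one of the $\Lambda$ partitions, and let $k_i$ be the multiplicity of part $i$. If there are more than $D$ parts, output $0$. Otherwise, give each coordinate independently the part $i$ with probability $k_i/D$, and no part with the remaining probability. Draw magnitudes, signs and divisors as before. The result is a mixture of i.i.d. laws.

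Let $d=|S|$ and $d\le D\le(1+1/K)d$. Consider a partition with at most $\min(K,d)$ parts. By Stirling's bounds, the parts that land in $S$ form exactly this partition with probability at least
$$e^{-1}\prod_{k_i>0}(e\sqrt{k_i})^{-1}\ge e^{-1}\prod_i(1+k_i)^{-2}\ge e^{-1}\Lambda^{-2}.$$
The last step holds because $\prod_i(1+k_i)$ counts subpartitions. So the marginal law on $S$ dominates $e^{-1}\Lambda^{-3}Q$.

Finally, mix over budgets $2^l$ with $l\ge2$, dilations by $(1+\varepsilon)^i$ with $i\in\mathbb Z$, and values $D=(1+1/K)^j$ with $j\ge0$. Use weights proportional to $l^{-2}(1+i^2)^{-1}(1+j^2)^{-1}$. Round $n$, $r$ and $d$ up to these grids. The resulting component has weight at least
$$\frac{c_\varepsilon}{L^4(1+\ln^2r)(1+\ln^2d)} .$$
The first assertion of Theorem 1(a) now gives the result. $\square$

### C. Proof of Theorem 1(b)

Let $d=\lfloor c_0\sqrt L\rfloor$ for a small constant $c_0$, and let $A=L-\ln(2^dd!)$. For large $n$, $A-1\ge L/2$.

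For $t\in[0,\infty)^d$ with $A-1\le\sum t_j\le A$, let $P_t$ be uniform on the centered box with half-widths $e^{t_j}/\sqrt d$, averaged over permutations. It is admissible. A cube of side $2/\sqrt d$ lies in a unit ball. So the support of $P_t$ is covered by
$$d!\prod_j\lceil e^{t_j}\rceil\le d!\,2^de^A=n$$
unit balls.

Draw $t$ uniformly from this shell. Its density is at most $d!\,(L/2)^{1-d}$. The average of the $P_t$ is the law of $x_j=e^{t_j}U_j/\sqrt d$, with $U_j$ independent and uniform on $[-1,1]$. Integrating over $t_j\ge\ln(\sqrt d\,|x_j|)$ bounds its density by
$$d!\,(L/2)^{1-d}\prod_j\frac1{2|x_j|}.$$

By Chebyshev's inequality, $\prod|U_j|\ge e^{-2d}$ with probability at least $1-1/d$. In that case $\prod|x_j|\ge d^{-d/2}e^{A-1-2d}$. We have $V_d\le(2\pi e/d)^{d/2}$ and $e^{-A}=2^dd!/n$. So the part of any ball of radius $2$ where this lower bound holds has mass at most
$$\frac Ln\Big(\frac{Cd^2}L\Big)^d\le\frac Ln\,e^{-d},$$
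provided $c_0$ is small enough.

A design of at most $ne^{d/2}$ points thus has average success probability at most $1/d+Le^{-d/2}$. For some $t$, its success probability under $P_t$ is no larger. $\square$

### D. Proofs of Lemma 2 and Theorem 2

**Lemma 2.** Consider a face with $m$ points and length $\ell=ms$. Measured from its left end, its ordered interior points satisfy $v_j>j\ell/m$ for $1\le j<m$. By the cycle lemma [14], for almost every list of $m$ spacings exactly one cyclic shift has this property. The interior configurations therefore have volume $\ell^{m-1}/m!$.

Such faces, placed in increasing order of $s$, determine the sorted sample. Multiply by (1) and by the $k!$ orderings of the sample. The measure on sorted face lists is
$$\frac{k!}{k^k}\prod_i\frac{m_i^{m_i}}{m_i!}\frac{ds_i}{s_i}.$$
Listing the faces in random order gives (3).

For the bound, let $t_i=\ln s_i$ and $H=\ln(k/a)$. The leftmost face has length at least $a$ and has the smallest $s_i$, so all $t_i\ge-H$. Every point of face $i$ is at least $s_i$, so $\sum m_it_i^+\le A$. For $\beta,\gamma>0$, insert in (3) the factor
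$$\exp\Big(\beta\big(A-\sum m_it_i^+\big)+\gamma\big(k-\sum m_i\big)\Big)\ge1 .$$
Then drop all constraints except $t_i\ge-H$, and sum over $J$. Since $k!\,e^k/k^k\le e\sqrt k$, the integral is at most
$$e\sqrt k\,\exp\Big(\beta A+\gamma k+\sum_mc_me^{-\gamma m}\Big(H+\frac1{\beta m}\Big)\Big).$$
By (2) and $c_m\le(2\pi m)^{-1/2}$, the last sum is at most $H/\sqrt{2\gamma}+1/\beta$. Take $\beta=A^{-1/2}$ and $\gamma=(H/k)^{2/3}$. $\square$

**Theorem 2(a).** Here $K=O(L^{7/5})$. By Lemma 2, the normalizing constants $Z_k=\int_{E_k}g_k$, with $Z_0=1$, satisfy
$$\max_{k\le K}Z_k\le\exp\big(2\sqrt L+O(L^{7/15}\ln L)\big).$$

Let $q^{\otimes d}(B(x,1))\ge1/n$ and draw $y\sim q^{\otimes d}$. By (4) with $t=1$, we have $\sum\ln_+|x_j|\le L$. On the event of Lemma 1(b), it follows that $\sum\ln_+|y_j|\le L+\sqrt K$.

Put $\eta=\varepsilon/\sqrt K$. Form $y'$ from $y^\tau$ by resampling each magnitude in $[\tau,\tau+\eta)$ uniformly in that interval. On the same event, $\|x-y'\|\le1+3\varepsilon$. Also, with conditional probability at least $1/2$, every resampled magnitude exceeds $\tau+\eta/(2K)$. So with probability at least $1/(4n)$ the following all hold:

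- $y'\in B(x,1+3\varepsilon)$;
- $y'$ has $k\le K$ nonzero entries;
- the excesses $u_j=|y'_j|-\tau$ of these entries form a point of $E_k$.

The coordinates of $y'$ are i.i.d. Each is nonzero with some probability $p$, and its excess then has a nonincreasing density. For a given support of size $k$ and given signs, the density of $u$ is at most
$$p^k(1-p)^{d-k}2^{-k}g_k(u)\le\binom dk^{-1}2^{-k}g_k(u).$$
On $E_k$, this is at most $(K+1)Z_k$ times the corresponding density under $Q^*$. Hence
$$Q^*(B(x,1+3\varepsilon))\ge\frac1{4n(K+1)\max_kZ_k}.\qquad\square$$

**Theorem 2(b).** Let $J=\lfloor\sqrt L\rfloor$. Choose integers $m_0\to\infty$ with $m_0\le\ln L$ and $m_0\varepsilon_n\to0$. By (2), $\alpha=\sum_{m\le m_0}c_m/m$ tends to $1$. For $k\le m_0J$ define $A_k$ by
$$V_k(2k^2)^{-k}e^{-A_k-1}=1/n .$$
Then $A_k=L(1-o(1))$, uniformly in $k$.

Let $D_k$ be the set of $u\in(0,\infty)^k$ with exactly $J$ faces, such that
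$$m_i\le m_0,\qquad s_i=ke^{t_i}\text{ with }t_i\ge0,\qquad A_k-1\le\sum m_it_i\le A_k .$$
By (1), on $D_k$ we have
$$e/n\le V_k2^{-k}g_k(u)\le e^2/n.\tag{11}$$
Let $\widetilde D_k$ be the set of all sign changes of points of $D_k$.

Every $x\in\widetilde D_k$ is $n$-reachable. Indeed, $u_j=|x_j|\ge k$, so every $y\in B(x,1)$ has $|y_j|\le(1+1/k)u_j$. Dilate the Grenander density of $u$ by $1+1/k$ and symmetrize it. The product density of this shape is at least $2^{-k}g_k(u)/e$ on $B(x,1)$. By (11), the ball has mass at least $1/n$.

For fixed $m_1,\dots,m_J$, the allowed vectors $t$ have volume at least $(A_k-1)^{J-1}/(J!\prod m_i)$. So (3) and Stirling's formula give
$$\sum_{k\le m_0J}\int_{D_k}g_k\ \ge\ \frac{\alpha^J\,(L(1-o(1)))^{J-1}}{(J!)^2}=e^{(2-o(1))\sqrt L}.$$
Let $d_n=k$ index the largest term. By the upper bound in (11),
$$\operatorname{vol}(\widetilde D_k)\ge nV_k\,e^{(2-o(1))\sqrt L}.$$
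For every law $\nu$,
$$\int\nu(B(x,1+\varepsilon_n))\,dx=(1+\varepsilon_n)^kV_k=e^{o(\sqrt L)}V_k .$$
Averaging over $\widetilde D_k$ yields the required point. $\square$

### E. Proofs of Theorem 3 and Property 1

**Theorem 3.** We show that for every $w\in W$, every $x$ and every $\rho$,
$$\mathcal C_\lambda(B(x,\rho+\varepsilon))\ge\tfrac12e^{-3K}\Big(\frac{\varepsilon^3}{128\pi}\Big)^K\,O_w(B(x,\rho)).\tag{12}$$

Let $w$ have $k$ nonzero entries. At least $\binom dkO_w(B(x,\rho))$ sets $S$ are the support of a signed permutation of $w$ lying in $B(x,\rho)$. For each such $S$ choose one such vector $v$, and consider the following event for $z\sim\mathcal C_\lambda$:
$$|z_j-v_j|\le\varepsilon\tau/4\ \ (j\in S),\qquad|z_j|<\tau/2\ \ (j\notin S),\qquad\sum_{j\notin S}z_j^2\le\varepsilon^2/4 .$$
These events are disjoint for different $S$. Each implies $\|z-v\|\le\varepsilon$.

Note that $\lambda=\varepsilon^2\tau\min(K,d)/(32d)$. For $j\in S$, the Cauchy density on the required interval is at least $\lambda/(2\pi v_j^2)$. Since $w\in W$, the first group of conditions has probability at least
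$$\prod_{j\in S}\frac{\varepsilon\tau\lambda}{4\pi v_j^2}\ge\Big(\frac{\varepsilon^3k}{128\pi d}\Big)^ke^{-2K}.$$

Next, $\mathbb P(|z_j|\ge\tau/2)\le4\lambda/(\pi\tau)\le1/2$, so the second group has probability at least $e^{-K}$. Given the second group, each $z_j^2$ with $j\notin S$ has mean at most $\lambda\tau$. Since $d\lambda\tau\le\varepsilon^2/8$, Markov's inequality gives the third condition conditional probability at least $1/2$. Summing over $S$ and using $\binom dk\ge(d/k)^k$ proves (12).

Take $\rho=1+2\varepsilon$. If $x$ is $n$-reachable, Lemma 1(b) and the invariance of $q^{\otimes d}$ give some $w\in W$ with $O_w(B(x,\rho))\ge1/(2n)$. So (12) applies.

For an admissible prior, invariance gives
$$P_0\{x\in B(w,\rho):O_w(B(x,\rho))<n^{-2}\}=\mathbb E\big[O_w(B(x^*,\rho));\ O_w(B(x^*,\rho))<n^{-2}\big]\le n^{-2}.$$
Sum this bound and Lemma 1(a) over the points of $Y$, and apply (12) outside the resulting set. $\square$

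**Property 1.** The $2Md$ points at half-integer positions in $[-M,M]$ on the axes cover the support at tolerance $1$.

For reachability, mix the uniform law on $[-M-1,M+1]$, with weight $1/d$, and the uniform law on $[-1/(4\sqrt d),1/(4\sqrt d)]$. With probability at least $1/(2e(M+1)d)\ge1/(7Md)$, the wide coordinate is matched within $1/2$ and all the others use the narrow component. The distance is then below $1$.

With probability $1/2$ we have $\|x^*\|_\infty\ge M/2\ge4$. Then $B(x^*,2)$ lies in a cone of half-angle $\pi/6$, whose spherical measure is at most $\sin^{d-1}(\pi/6)=2^{1-d}$. Under $\mathcal C_\lambda$, the wide coordinate and one other coordinate give the bound
$$\frac{4\lambda}{\pi(M/4)^2}\cdot\frac4{\pi\lambda}\le\frac{26}{M^2}.\qquad\square$$

### F. Proof of Theorem 4

**The sampler.** Choose $R=C_\varepsilon L$ large enough that, with $p=1/(n(2R^2+1))$,
$$L':=\ln(4/p)\le\varepsilon^2R .$$
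Let $\Gamma$ consist of $0$ and the numbers $\pm\frac{\varepsilon}{2R}(1+\varepsilon)^i$, $i\ge0$, of magnitude at most $2$. Vectors in $\Gamma^d$ with at most $2R^2$ nonzero entries form at most $\exp(C_\varepsilon(\ln\ln n)^2)$ orbits under signed permutations.

Draw $v$ in one of two ways, each with probability $1/2$.

1. Choose uniformly a power of two $k\le d$. Put random signs on $k$ random coordinates and $0$ elsewhere.
2. Choose uniformly one of the orbits above, a vector in it, and a multiple $\kappa\in[0,2]$ of $\varepsilon$. Replace the $d'$ zero entries of the vector by independent $\mathcal N(0,\kappa^2/d')$ variables.

Let $Q^\circ$ be the law of $v/\|v\|$, with output $0$ if $v=0$. Since $G_x(v/\|v\|)=2\langle x,v\rangle/\|v\|-1$, it suffices to obtain $\langle x,v\rangle/\|v\|\ge1-O(\varepsilon)$.

**Rounding the large entries.** An invariant law is a mixture of orbit laws. Also, $G_x(y)\ge1$ implies $\langle x,y/\|y\|\rangle\ge1$. So some unit vector $u$ satisfies $\mathbb P(\langle x,\pi u\rangle\ge1)\ge1/n$, where $\pi$ is a uniform signed permutation.

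If $d\le2R^2$, put $h=u$. Otherwise let $h$ keep the entries of $u$ of magnitude at least $1/R$; there are at most $R^2$ of them. Put $b=u-h$.

By Carathéodory's theorem, $h$ is a convex combination of at most $2R^2+1$ vectors obtained by rounding its nonzero entries to adjacent points of $\Gamma$. By linearity and a union bound, one of these vectors $h'$ satisfies
$$\mathbb P(\langle x,\pi(h'+b)\rangle\ge1)\ge p,\qquad\|h'\|\le\|h\|+2\varepsilon.\tag{13}$$
If $b=0$, the second branch with $\kappa=0$ suffices. From now on $b\neq0$, so $d>2R^2$ and $h'$ has $d'\ge R^2$ zero entries. Let $\mathcal E$ be the event that $|x_j(\pi b)_j|\ge1/R$ for some $j$.

**Case 1: $\mathbb P(\mathcal E)\ge p/2$.** Let $\phi(s)$ be the fraction of coordinates with $|x_j|\ge s$. Then
$$\sum_{i:\,b_i\ne0}\phi\big(1/(R|b_i|)\big)\ge p/2 .$$
Since $\sum b_i^2\le1$, some $s=1/(R|b_i|)>1$ has $s^2\phi(s)\ge p/(2R^2)$.

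Let $k$ be the largest power of two not exceeding $\min(s^2,d)$. As $d\phi(s)\ge1$, we have $k\phi(s)\ge p/(4R^2)$. With this $k$, the support drawn in the first branch contains a coordinate with $|x_j|\ge s$ with probability at least $p/(8R^2)$.

Given this, with probability at least $1/4$ that coordinate has the right sign and the others contribute a nonnegative sum. Then $\langle x,v\rangle\ge s\ge\|v\|$. Choosing $k$ costs a factor $O(\ln(2d))$, so the theorem holds in this case.

**Case 2: $\mathbb P(\mathcal E)<p/2$.** Let $T$ be the sum of the terms $x_j(\pi b)_j$, each clipped to $[-1/R,1/R]$. Put $z=1-\langle x,\pi h'\rangle$. By (13), $\mathbb P(T\ge z)\ge p/2$.

Condition on $\pi h'$ and write $e^{-\ell}=\mathbb P(T\ge z\mid\pi h')$. Then
$$\mathbb E[e^{-\ell};\ \ell\le L']\ge p/4.\tag{14}$$
Let $\Omega$ be the zero set of $\pi h'$, and put $\sigma^2=\|b\|^2\|x_\Omega\|^2/d'$.

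The entries of a random permutation of a fixed list are negatively associated [15]. So the expectation of a product of nonnegative nondecreasing functions of distinct entries is at most the product of their expectations. Average first over the signs, and use $\cosh t\le1+\frac12t^2\cosh t$. For $0<\beta\le\varepsilon R$ this gives
$$\mathbb E[e^{\beta T}\mid\pi h']\le\exp\big((1+\varepsilon)\beta^2\sigma^2/2\big).$$
Hence $z\le\ell/\beta+(1+\varepsilon)\beta\sigma^2/2$. Take $\beta=\min(\varepsilon R,\sqrt{2\ell}/\sigma)$, passing to the limit if $\ell$ or $\sigma$ vanishes. For $\ell\le L'$ we obtain
$$z\le(1+\varepsilon)\sigma\sqrt{2\ell}+\varepsilon.\tag{15}$$

Use the second branch with the orbit of $h'$, and with
$$(1+\varepsilon)\|b\|\le\kappa\le(1+\varepsilon)\|b\|+\varepsilon .$$
Write its Gaussian part as $\kappa g/\sqrt{d'}$, with $g$ standard normal in $\mathbb R^\Omega$. Let $\xi$ be the component of $g$ along $x_\Omega$, or along any fixed direction if $x_\Omega=0$. Let $g_\perp$ be the orthogonal component, which is independent of $\xi$. For $\ell\le L'$, the event
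$$\sqrt{2\ell}\le\xi\le\sqrt{2\ell}+1,\qquad\|g_\perp\|^2\le(1+\varepsilon)d'$$
has probability at least $c\,\varepsilon e^{-\ell}/\sqrt{L'}$, where Markov's inequality handles the second condition.

On this event, (15) gives $\langle x,v\rangle\ge1-\varepsilon$. Since $d'\ge R^2$ and $L'\le\varepsilon^2R$, we also have
$$\|v\|^2\le\|h\|^2+\|b\|^2+O(\varepsilon)=1+O(\varepsilon).$$
By (14), this component of the sampler succeeds with probability at least $c\,\varepsilon p/\sqrt{L'}$. Its weight is at least $\exp(-C_\varepsilon(\ln\ln n)^2)$, which proves the theorem. $\square$
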